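\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\title{Graph states are almost as good as parity queries\\ for learning a hidden graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanaro and Shao studied two ways of learning a graph from a known family: making quantum parity queries, and measuring copies of the graph state. A query prepares a copy, but imitating one query can take $\Omega(n)$ copies on $n$ vertices. We ask whether there is any family for which queries give a large advantage in learning.

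There is none. A family that can be learned with $Q$ quantum parity queries can be learned from $O(Q\log n)$ copies, and the largest possible ratio is $\Theta(\log n)$. For a broad class of algorithms, including all the parity query algorithms of Montanaro and Shao, the loss is only additive. This follows from a classical theorem, proved by the polynomial method: to identify a matrix from any family over $\F_2$, $T$ adaptively chosen matrix-vector products can be replaced with $T+\log n+O(1)$ uniformly random ones.

The same method determines the complexity of learning a hereditary family up to a constant factor whenever that complexity is $n^{\Omega(1)}$. It also shows that graphs with $m$ edges have complexity $\Theta(\sqrt m)$ in both models.
\end{abstract}

\section{Introduction}

A quantum learner that chooses its queries can be much stronger than one that receives copies of a fixed state. For example, one query distinguishes the zero function on $n$ bits from the AND function, while $\Omega(2^n)$ uniform quantum examples are needed (cf.~\cite{bj}).

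Here we compare these two kinds of access for the problem of learning a graph $G$ on $n$ vertices. Montanaro and Shao~\cite{ms} considered \emph{parity queries}, which return the number of edges inside a chosen vertex set modulo 2, and copies of the \emph{graph state}, which results from one parity query to the uniform superposition. They showed that two queries give $Av$, where $A$ is the adjacency matrix over $\F_2$ and $v$ is any chosen vector. We call this a \emph{vector query}. Two copies give only $As$ for a uniformly random $s$. They also pointed out that copies cannot simulate queries, since finding a single entry of an arbitrary $A$ requires $\Omega(n)$ copies. For graphs with $m$ edges, their bounds in the two models differ quadratically.

This suggests the following question. \emph{Over all families of graphs, how much can parity queries outperform graph states for learning?} Let $\cF$ be a family of $L$ graphs on $[n]$. Write $Q(\cF)$ for the number of quantum parity queries, and $C(\cF)$ for the number of copies, needed to identify every member of $\cF$ with probability at least $2/3$. The known bounds $C(\cF)=O(\min\{n,\log L\})$~\cite{bell,ms} leave room for a ratio of order $n$.

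Our results are as follows; see also Table~\ref{tab}.

\begin{table}[t]
\[
\begin{array}{|c|c|c|c|c|}
\hline
 & \text{Copies~\cite{ms}} & \text{Queries~\cite{ms}} & \text{Copies (here)} & \text{Lower bound}\\ \hline
m\text{ edges} & O(m\log\frac{n^2}{m}) & O(\sqrt{m\log m}) & O(\sqrt m) & \Omega(\sqrt m)\\
\text{No 4-cycle} & O(n) & O(n^{3/4}\sqrt{\log n}) & O(\sqrt n) & \Omega(\sqrt n)\\
\text{Interval, permutation} & O(n) & O(n) & O(\log^2 n) & \Omega(\log n)\\ \hline
\end{array}
\]
\caption{Complexity of learning some families of graphs. The first two columns give what follows from the bounds stated in~\cite{ms}. The last two columns apply to both models.}
\label{tab}
\end{table}

\begin{enumerate}
\item \textbf{(Vector queries)} Choosing vectors adaptively is worth only an additive logarithm.
\begin{itemize}
\item If $T$ adaptive vector queries identify every member of a family of matrices, then so do $T+\log n+O(1)$ uniformly random ones, with probability $0.99$ (Theorem~\ref{thm:vector}). This is optimal apart from the coefficient of the logarithm.
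\item Hence an algorithm that measures copies and then makes vector queries can be replaced with one that uses only copies, at the cost of a constant factor and an additive $O(\log n)$. The same holds for Clifford circuits containing parity queries (Corollary~\ref{cor:clifford}).
\end{itemize}
\item \textbf{(Arbitrary parity queries)} Every family satisfies
\[ Q(\cF)\le C(\cF)=O(Q(\cF)\log\log L)=O(Q(\cF)\log n) \]
(Theorem~\ref{thm:quantum}). Some family has $Q\le2$ and $C=\Omega(\log n)$, so the answer to our question is $\Theta(\log n)$. The upper bound uses only Clifford measurements on at most two copies at a time.
\item \textbf{(Hereditary families)} Let $\kappa$ be the least number such that the graphs in $\cF$ induce at most $2^{\kappa|W|}$ different subgraphs on each vertex set $W$. For hereditary families, $\kappa-1$ queries are necessary. We show that $O(\kappa)$ copies suffice when $\kappa=n^{\Omega(1)}$, and that $O((\kappa+\log n)\log n)$ copies always suffice (Theorem~\ref{thm:hered}).
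\end{enumerate}

All these results concern the number of copies. We make no claim about running time.

\subsection{Summary of the techniques}

\textbf{Vector queries.} We view $k$ random binary vectors as one random vector $\beta$ over $\F_{2^k}$. We first replace $\beta$ with a vector $b$ of indeterminates, and ask what degree is needed to interpolate arbitrary functions on the points $Ab$, $A\in\cF$. To bound this degree we may specialise $b$ as we like. Sending $b$ to infinity in a direction $v$ splits the points into clusters according to $Av$, and each cluster can then be treated with its own direction. In this way one generic vector follows every branch of a decision tree, and each query doubles the degree. A Schwartz--Zippel bound then takes us back from $b$ to $\beta$.

\textbf{Arbitrary parity queries.} A parity query can be implemented with one copy and one vector query, whose vector is uniformly distributed but is not under the learner's control. This bounds the information that any query can reveal. We then find a measurement on three copies that obtains a third of this bound, for every prior distribution.

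\textbf{Hereditary families.} Setting one coordinate of $b$ to zero deletes a vertex. This does not affect the degree bound if the vertex has few possible neighbourhoods. We split $\cF$ into a small number of parts in which all vertices can be deleted like this, keep one candidate from each part, and repeat.

\subsection{Prior work}

\textbf{Graph states.} Montanaro~\cite{bell} used Bell sampling to learn any stabilizer state from $O(n)$ copies, and Chang et al.~\cite{chang} showed that the optimal number is $n+O(1)$. Montanaro and Shao~\cite{ms} obtained better bounds for restricted families of graphs. Ouyang and Tomamichel~\cite{ot} and De Francesco~\cite{df} studied sparse graph states under single-qubit measurements.

\textbf{Simulating quantum learners.} Arunachalam et al.~\cite{aclpw} converted a $Q$-query quantum learner for any class of size $L$ into a classical learner making $O((Q^2/\log Q)\log L)$ queries. Section~\ref{sec:quantum} shares their plan of using the existence of a quantum learner to decrease the entropy of every posterior distribution. Our steps remove a fixed fraction of the entropy, which is why $\log\log L$ appears.

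\textbf{Matrix-vector products.} Over the reals, Amsel et al.~\cite{amsel} approximate a matrix by a member of a family of size $L$ using $\widetilde O(\sqrt{\log L})$ adaptive products, and leave open whether adaptivity is needed. Theorem~\ref{thm:vector} concerns exact identification over $\F_2$, and compares adaptive and random queries for each family separately. Its proof is inspired by Dvir's work on Kakeya sets~\cite{dvir} and by the analysis of randomness mergers~\cite{dw,dkss}, in which a random combination of correlated sources retains most of the entropy of the best one.

\textbf{Hereditary families.} The parameter $\kappa$ was used by Montealegre et al.~\cite{mprt}. They showed that a graph from a hereditary class can be reconstructed from a fingerprint of $O(\kappa+\log n)$ bits of each row. Their union bound requires independent hash functions for different rows. It does not apply to vector queries, which hash all rows in the same way.

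\subsection{Preliminaries}

\textbf{Oracle models.} We identify a graph with its adjacency matrix $A$ over $\F_2$, and set
\[ f_A(x)=\sum_{i<j}A_{ij}x_ix_j,\qquad U_A\ket x=(-1)^{f_A(x)}\ket x,\qquad \ket{G_A}=U_A\ket{+}^{\otimes n}. \]
A parity query is one use of $U_A$. Since $U_A$ fixes $\ket{0^n}$, one use also implements controlled-$U_A$, and hence the standard bit oracle for $f_A$. We have
\begin{equation}\label{eq:polar}
f_A(x+s)=f_A(x)+f_A(s)+x\cdot As.
\end{equation}

\begin{fact}[{\cite[Sections 3 and 4]{ms}}]
Bell sampling on two copies of $\ket{G_A}$ returns $(s,As)$ for a uniformly random $s\in\F_2^n$. For any chosen $v$, two parity queries return $Av$.
\end{fact}

We also use a standard form of gate teleportation~\cite{gc}. Write $Z^z=\bigotimes_iZ^{z_i}$, and similarly for $X$.

\begin{lem}\label{lem:tele}
One copy of $\ket{G_A}$ can be used to apply $\pm Z^{As}U_A$ to an $n$-qubit register. The vector $s$ is known, and is uniformly distributed whatever $A$ and the input state are.
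\end{lem}

\begin{proof}
Apply CNOT gates from the register to the copy, and measure the copy in the computational basis. Outcome $s$ acts on the register as $\ket x\mapsto2^{-n/2}(-1)^{f_A(x+s)}\ket x$. Now use~\eqref{eq:polar}.
\end{proof}

\textbf{Multiplicities.} The multiplicity of a nonzero polynomial $\Delta$ at a point $\beta$ is the least total degree of a monomial of $\Delta(\beta+b)$.

\begin{fact}[{\cite[Lemma 8]{dkss}}]\label{fact:sz}
A nonzero polynomial of total degree $d$ over $\F_q$ has expected multiplicity at most $d/q$ at a uniformly random point of $\F_q^n$.
\end{fact}

\textbf{Notation.} Logarithms are base 2, and bounds involving $\log\log L$ assume $L\ge4$. We write $H$ for Shannon entropy, $S$ for von Neumann entropy and $I(\cdot\,;\cdot)$ for mutual information.

\textbf{Outline of the paper.} Sections~\ref{sec:vector}, \ref{sec:quantum} and~\ref{sec:hered} prove the three groups of results in order. Section~\ref{sec:outlook} lists what remains open.

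\section{Replacing vector queries with graph states}\label{sec:vector}

The next two lemmas apply to any set $\cF$ of $r\times n$ matrices over $\F_2$. Let $b=(b_1,\dots,b_n)$ be indeterminates. For a positive integer $K$, define the matrix
\[ M_K(b)=\Big(\prod_{i=1}^r(Ab)_i^{\alpha_i}\Big)_{\alpha,A}, \]
with rows indexed by $\alpha\in\{0,\dots,K-1\}^r$ and columns by $A\in\cF$. We call $\cF$ \emph{$K$-separable} if the columns are linearly independent over $\F_2(b)$. Equivalently, some $|\cF|\times|\cF|$ minor is a nonzero polynomial. So to prove separability it is enough to find one vector $\beta$, over any extension field of $\F_2$, for which $M_K(\beta)$ has independent columns. Subsets of $K$-separable sets are $K$-separable, and singletons are 1-separable.

We first show that separable sets can be learned from random vectors.

\begin{lem}\label{lem:decode}
Let $\cF$ be $K$-separable, let $2^k\ge2rK/\delta$, and let $B\in\F_2^{n\times k}$ be uniformly random. There is a decoder which, for every $A\in\cF$, recovers $A$ from $(B,AB)$ with probability at least $1-\delta$.
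\end{lem}

\begin{proof}
Put $q=2^k$ and $L=|\cF|$. A basis of $\F_q$ over $\F_2$ identifies $B$ with a uniform $\beta\in\F_q^n$, and $AB$ with $A\beta$. Let $\Delta(b)$ be a nonzero $L\times L$ minor of $M_K(b)$. Its degree is at most $LrK$.

Fix $\beta$, group the members of $\cF$ by the value of $A\beta$, and let $L-c(\beta)$ be the number of groups. In each group, subtract one column of the minor from all the others. This preserves $\Delta$, and produces $c(\beta)$ columns whose entries all vanish at $\beta$. So $\Delta$ has multiplicity at least $c(\beta)$ at $\beta$, and Fact~\ref{fact:sz} gives $\E\,c(\beta)\le LrK/q\le\delta L/2$.

At most $2c(\beta)$ matrices lie in groups of size greater than one. Hence some $A_1\in\cF$ shares its group with another member with probability at most $\delta$. Apply the same argument to $\cF\setminus\{A_1\}$, and continue. We obtain an ordering $A_1,\dots,A_L$ such that, for every $i$,
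\[ \Pr_\beta[\,A_j\beta=A_i\beta\text{ for some }j>i\,]\le\delta. \]
The decoder outputs the last matrix in this ordering that is consistent with its input, if there is one.
\end{proof}

The following lemma is the key step. It shows that one vector query costs a factor of two in the degree.

\begin{lem}\label{lem:double}
Let $v\in\F_2^n$. If every nonempty set $\cF_y=\{A\in\cF:Av=y\}$ is $K$-separable, then $\cF$ is $2K$-separable.
\end{lem}

\begin{proof}
Let $\epsilon$ be a new indeterminate and put $\beta=b+v/\epsilon$. For $y\in\F_2^r$ and $\alpha\in\{0,\dots,K-1\}^r$, define
\[ P_{y,\alpha}(z)=\prod_{i=1}^r\,(z_i+y_i/\epsilon)^{\alpha_i}\,(\epsilon z_i+y_i+1)^K. \]
This has degree less than $2K$ in each $z_i$. So the rows of the matrix $N=(P_{y,\alpha}(A\beta))_{(y,\alpha),A}$ are linear combinations of the rows of $M_{2K}(\beta)$, and it is enough to show that $N$ has independent columns.

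Write $w=Ab$, so that $A\beta=w+Av/\epsilon$. The $i$'th factor of $P_{y,\alpha}(A\beta)$ equals
\[
\begin{cases}
w_i^{\alpha_i}\,(1+\epsilon w_i)^K & \text{if }(Av)_i=y_i,\\[2pt]
\epsilon^{K-\alpha_i}\,w_i^K\,(1+\epsilon w_i)^{\alpha_i} & \text{otherwise.}
\end{cases}
\]
Thus the entries of $N$ are polynomials in $b$ and $\epsilon$. At $\epsilon=0$, the entry is $\prod_iw_i^{\alpha_i}$ if $Av=y$, and is zero otherwise, because $\alpha_i<K$. So at $\epsilon=0$ the matrix $N$ is block diagonal, and its blocks are the matrices $M_K(b)$ of the sets $\cF_y$. These have independent columns, so $N$ has a nonzero $|\cF|\times|\cF|$ minor.
\end{proof}

\begin{thm}\label{thm:vector}
Let $\cF$ be a set of $L\ge2$ matrices in $\F_2^{n\times n}$, and put $r=\min\{n,\lceil2\log L\rceil\}$. Suppose that a deterministic algorithm identifies every $A\in\cF$ using $T$ adaptive vector queries. Then every $A\in\cF$ can be identified with probability at least $1-\delta$ from
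\[ T+\lceil\log(2r/\delta)\rceil \]
independent uniformly random vector queries.
\end{thm}

\begin{proof}
At most one member of $\cF$ reaches each leaf of the algorithm's decision tree. By Lemma~\ref{lem:double} and induction from the leaves, $\cF$ is $2^T$-separable. If $r=n$, Lemma~\ref{lem:decode} completes the proof.

Otherwise we first compress the rows. For each pair $A\ne A'$ in $\cF$, consider the first query $v$ at which $Av\ne A'v$. A uniformly random $\Pi\in\F_2^{r\times n}$ has $\Pi Av=\Pi A'v$ with probability $2^{-r}\le L^{-2}$. So we can fix a $\Pi$ for which this happens for no pair. At each node of the tree, $\Pi Av$ then determines $Av$ among the matrices reaching that node. Hence the matrices $\Pi A$ are distinct and are identified by $T$ vector queries. They form a $2^T$-separable set with $r$ rows, and $\Pi AB$ can be computed from $AB$. Now apply Lemma~\ref{lem:decode}.
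\end{proof}

All the parity query algorithms of~\cite{ms} have the first form in the following corollary.

\begin{cor}\label{cor:clifford}
Let $\cF$ be a family of graphs, with $r$ as above. Suppose that every member is identified with probability at least $p$ by an algorithm that measures $c$ copies of $\ket{G_A}$ in any way, and then makes $T$ adaptive vector queries. Then $c+2T+2\lceil\log(2r/\delta)\rceil$ copies identify every member with probability at least $(1-\delta)p$.

The same holds, with $c=T$, if the algorithm is a Clifford circuit containing $T$ gates $U_A$, followed by a computational basis measurement and arbitrary classical processing.
\end{cor}

\begin{proof}
Carry out the measurements and toss all the algorithm's coins, and call the result $\omega$. What remains is a deterministic algorithm. Let $\cF_\omega$ be the set of members on which it is correct. The hidden graph lies in $\cF_\omega$ with probability at least $p$. Apply Theorem~\ref{thm:vector} to $\cF_\omega$, using fresh Bell samples.

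For a Clifford circuit, replace each $U_A$ by the procedure of Lemma~\ref{lem:tele}, and make no corrections. We claim that the state always differs from the ideal state by a Pauli operator $P$, up to a phase. A known Clifford gate changes $P$ in a known way. By~\eqref{eq:polar}, $U_AX^a=\pm Z^{Aa}X^aU_A$. So a query with outcome $s$ changes $P$ to $Z^{A(s+a)}P$, where $X^a$ is the $X$ part of $P$ on the query register. We can therefore run and measure the whole circuit first, and afterwards compute the final $P$ with $T$ adaptive vector queries. Correcting the outcome by its $X$ part gives an algorithm of the first form.
\end{proof}

\subsection{Lower bound}

Both terms in Theorem~\ref{thm:vector} are needed at once, and no other measurement of the copies avoids the logarithm.

\begin{prop}\label{prop:lower}
Split the vertices into $N$ known blocks of size $T+1$, and let $\cF$ consist of all graphs with no edges between blocks. Then $T$ vector queries identify every member. However, success probability $2/3$ requires at least $T+\frac12\log N-\frac32$ random vector queries. If $T=1$, then $Q(\cF)\le2$ and $C(\cF)\ge\frac12\log N-\frac12$.
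\end{prop}

\begin{proof}
For $j=1,\dots,T$, query the indicator vector of the $j$'th vertices of all the blocks. This reveals every edge.

Now let $B$ consist of $k$ random vectors, and suppose first that $k\ge T-1$. With probability at least $p=4^{T-1-k}$, the last two rows of $B$ in a given block lie in a chosen $(T-1)$-dimensional space containing the other rows of that block. In this case there are linearly independent $u,w$, supported on the block, with $u^{\mathsf T}B=w^{\mathsf T}B=0$. Then $D=uw^{\mathsf T}+wu^{\mathsf T}$ is a nonzero member of $\cF$ with $DB=0$. As $\cF$ is a linear space, a uniformly random member is identified with probability at most $1/2$ for such $B$. Success probability $2/3$ therefore requires $(1-p)^N\ge1/3$. This excludes $k=T-1$, and hence all smaller $k$. It also gives $pN\le2$, which is the claimed bound.

Finally, let $T=1$ and take $c$ copies. Each block is in one of two pure states $\psi_0,\psi_1$, written as density matrices, whose state vectors have inner product $2^{-c}$. The operator $Y=\frac14(\psi_0+\psi_1+|\psi_0-\psi_1|)$ satisfies $Y\succeq\psi_0/2$ and $Y\succeq\psi_1/2$. So any measurement $\{M_a\}$ has average success probability
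\[ \sum_{a\in\{0,1\}^N}\tr\Big(M_a\bigotimes_j\frac{\psi_{a_j}}2\Big)\le(\tr Y)^N=\Big(\frac{1+\sqrt{1-4^{-c}}}2\Big)^N\le e^{-N4^{-c}/4}. \]
This is at least $2/3$ only if $4^c\ge N/2$.
\end{proof}

\section{Replacing arbitrary parity queries with graph states}\label{sec:quantum}

We now allow any quantum query algorithm. Let $A$ be drawn from a distribution $\mu$ on a family of graphs $\cF$, and let $s$ be uniform and independent of $A$. Define
\[ h(\mu)=H(As\mid s),\qquad\chi(\mu)=S\big(\E_A\proj{G_A}\big). \]
These two quantities bound what a query can reveal.

\begin{lem}\label{lem:info}
For every $\mu$, we have $\frac23H(\mu)-1\le Q(\cF)\,\big(\chi(\mu)+h(\mu)\big)$.
\end{lem}

\begin{proof}
Take an optimal algorithm, and implement each query as follows. The algorithm receives a copy of $\ket{G_A}$ and applies Lemma~\ref{lem:tele}, obtaining $s$. It is then told $As$, and applies $Z^{As}$. We track $I(A;R)$, where $R$ is the algorithm's memory. This starts at zero, and the algorithm's own operations do not increase it.

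Given $A$, the new copy is pure and is in a product state with $R$. By subadditivity of $S$, receiving it increases $I(A;R)$ by at most $\chi(\mu)$. Once $s$ is stored in $R$, receiving the classical string $As$ increases $I(A;R)$ by at most $S(As\mid R)\le H(As\mid s)$. This equals $h(\mu)$, since $s$ is uniform and independent of $A$. So the output $O$ satisfies $I(A;O)\le Q(\cF)(\chi(\mu)+h(\mu))$.

Let $\nu$ be the distribution of $O$, and let $\nu_A$ be its distribution given $A$. We have $\nu_A(A)\ge2/3$. Applying data processing for relative entropy to the event $O=A$, and then Gibbs' inequality, gives
\[ I(A;O)=\E_A\,D(\nu_A\|\nu)\ge\tfrac23\,\E_A\log\frac1{\nu(A)}-1\ge\tfrac23H(\mu)-1.\qedhere \]
\end{proof}

In general, a measurement need not extract a constant fraction of the Holevo quantity $\chi$. Here it can, if we first use a Bell sample to choose a basis. A \emph{round} for $\mu$ uses three copies:
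\begin{enumerate}
\item Take a Bell sample $(s,As)$.
\item Draw $A'$ from $\mu$ conditioned on $A's=As$.
\item Measure one copy in the orthonormal basis $\{Z^z\ket{G_{A'}}:z\in\F_2^n\}$, obtaining $z$.
\end{enumerate}
Put $E=(s,As,A')$, and let $g(\mu)=I(A;E,z)$ be the information gained.

\begin{lem}\label{lem:round}
For every $\mu$, we have $\chi(\mu)+h(\mu)\le3g(\mu)$.
\end{lem}

\begin{proof}
We omit $\mu$ from the notation. Given $(s,As)$, the matrices $A$ and $A'$ are independent and identically distributed. So $I(A;E)=h$, and $g=h+I(A;z\mid E)\ge h$.

We first show that $D=A+A'$ has small rank. As $Ds=0$, we have $H(s\mid A,A')\le n-\E\rk D$, while $H(s\mid A)=n$. Hence
\[ \E\rk D\le I(s;A'\mid A)\le H(A')-H(A'\mid A,s)=H(A)-H(A\mid s,As)=h. \]

Next fix $A$ and $A'$. The amplitude of outcome $z$ is $\E_x(-1)^{f_D(x)+z\cdot x}$. For $u\in\ker D$, substituting $x+u$ for $x$ multiplies this expression by $(-1)^{f_D(u)+z\cdot u}$, by~\eqref{eq:polar}. So every possible outcome satisfies $z\cdot u=f_D(u)$ for all $u\in\ker D$. There are at most $2^{\rk D}$ such outcomes, and therefore $H(z\mid A,E)\le h$.

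Finally, let $\rho_E$ be the state of the third copy conditioned on $E$. The mutual information between $E$ and that copy is $\chi-\E\,S(\rho_E)$. By data processing, it is at most $I(A;E)=h$. Measuring a state in an orthonormal basis gives an outcome whose entropy is at least that of the state, so $\E\,S(\rho_E)\le H(z\mid E)$. Thus
\[ \chi\le h+H(z\mid E)=h+I(A;z\mid E)+H(z\mid A,E)\le g+h, \]
and $\chi+h\le g+2h\le3g$.
\end{proof}

\begin{thm}\label{thm:quantum}
Every family $\cF$ of $L$ graphs satisfies $C(\cF)=O(Q(\cF)\log\log L)$. The maximum of $C(\cF)/Q(\cF)$ over families on $n$ vertices is $\Theta(\log n)$.
\end{thm}

\begin{proof}
Write $Q=Q(\cF)$. By Lemmas~\ref{lem:info} and~\ref{lem:round}, every distribution $\mu$ on $\cF$ satisfies
\[ g(\mu)\ge\frac2{9Q}\Big(H(\mu)-\frac32\Big). \]
Fix a prior, and repeatedly perform a round for the current posterior. Let $H_t$ be the entropy of $A$ conditioned on the first $t$ rounds. Averaging over posteriors gives
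\[ H_{t+1}-\tfrac32\le\Big(1-\frac2{9Q}\Big)\big(H_t-\tfrac32\big). \]
Since $H_0\le\log L$, we have $H_t\le2$ for $t=\lceil\frac92Q\ln(2\log L)\rceil$.

By Markov's inequality, the hidden graph now has posterior probability at least $2^{-12}$, except with probability $1/6$. At most $2^{12}$ graphs have this property. A wrong graph agrees with a fresh Bell sample with probability at most $1/2$. So 15 more samples eliminate all the wrong ones, except with probability $1/8$.

Thus, for every prior, $3t+30$ copies give success probability greater than $2/3$. There are only finitely many deterministic strategies that use this many copies and these measurements. By the minimax theorem, one mixture of them succeeds with probability at least $2/3$ on every member of $\cF$.

The second claim follows from $\log L\le n^2$ and Proposition~\ref{prop:lower}.
\end{proof}

\section{Learning a graph from a hereditary family}\label{sec:hered}

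Separability can also be proved directly, without a query algorithm. For $W\subseteq[n]$, let $\cF[W]$ be the set of labelled graphs induced on $W$ by members of $\cF$, and define
\[ \kappa(\cF)=\max_{W\ne\emptyset}\frac{\log|\cF[W]|}{|W|}. \]
This cannot increase on passing to a subfamily. We call $\cF$ \emph{hereditary} if it is closed under deleting all the edges at a vertex. Only the lower bound will need this property.

\begin{lem}\label{lem:vertex}
Let $\cF$ be a family of graphs on $W$, and let $v\in W$. Suppose that $\cF[W\setminus\{v\}]$ is $K$-separable, and that each of its members extends to at most $K$ members of $\cF$. Then $\cF$ is $K$-separable.
\end{lem}

\begin{proof}
Set $b_v=0$, and let $b'$ be the remaining indeterminates. Then $Ab=(A'b',\,a\cdot b')$, where $A'$ is the graph induced on $W\setminus\{v\}$ and $a$ is the neighbourhood of $v$. Suppose that coefficients $c_A\in\F_2(b')$ satisfy
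\[ \sum_Ac_A\,(a\cdot b')^j\prod_{i\ne v}(A'b')_i^{\alpha_i}=0 \]
for all exponents $j,\alpha_i<K$. By separability of $\cF[W\setminus\{v\}]$, for each $A'$ and each $j<K$ we have $\sum c_A(a\cdot b')^j=0$, where the sum is over the extensions of $A'$. These extensions give at most $K$ linear forms $a\cdot b'$, all distinct. This is a Vandermonde system, so every $c_A$ is zero.
\end{proof}

It is convenient to delete rows and columns separately. Let $\widehat A=\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$ be the bipartite double of $A$. A random vector query to $\widehat A$ costs two Bell samples. The induced subgraphs of $\widehat A$ correspond to the submatrices $A[I,J]$. Write $\cF[I,J]=\{A[I,J]:A\in\cF\}$. As $A[I,J]$ is determined by the graph induced on $I\cup J$,
\begin{equation}\label{eq:window}
\log|\cF[I,J]|\le\min\{\log L,\ \kappa(\cF)(|I|+|J|)\}.
\end{equation}

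\begin{lem}\label{lem:partition}
Let $\ell\ge4\kappa(\cF)$ be a positive integer. Then $\cF$ can be partitioned into at most $(12n)^{2(\log L)/\ell}$ parts, such that the bipartite doubles of each part form a $2^\ell$-separable set.
\end{lem}

\begin{proof}
Let $M\in\cF[I,J]$ and $i\in I$. Among the members of $\cF[I,J]$ that agree with $M$ on all rows before $i$, let $p_i$ be the fraction that also agree on row $i$. Call row $i$ of $M$ \emph{heavy} if $p_i<2^{-\ell}$, and \emph{light} otherwise. Since $\prod_ip_i=1/|\cF[I,J]|$, at most $(\log|\cF[I,J]|)/\ell$ rows are heavy. Given the preceding rows, at most $2^\ell$ values of row $i$ make it light. Define heavy and light columns in the same way.

For $A\in\cF$, start from $I_0=J_0=[n]$. Let $I_{t+1}$ be the heavy rows of $A[I_t,J_t]$, and let $J_{t+1}$ be the heavy columns of $A[I_{t+1},J_t]$. Put $\sigma_t=|I_t|+|J_t|$ and $\sigma=\lfloor2(\log L)/\ell\rfloor$. By~\eqref{eq:window}, $\sigma_1\le\sigma$ and $\sigma_{t+1}\le\sigma_t/2$. In particular, both sets eventually become empty.

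Partition $\cF$ according to the sequence $(I_t,J_t)_t$. There are at most $(2n+1)^\sigma$ choices of $(I_1,J_1)$. Each later pair consists of subsets of the previous pair, so there are at most $2^{\sigma_1+\sigma_2+\cdots}\le4^\sigma$ continuations. This gives at most $(12n)^\sigma$ parts.

Fix a part. We build up its bipartite doubles from the empty vertex set, on which the family is a singleton. To pass from $(I_{t+1},J_{t+1})$ to $(I_{t+1},J_t)$, add the columns of $J_t\setminus J_{t+1}$ in increasing order. When column $j$ is added, all earlier columns of $J_t$ are present. Moreover, column $j$ is light in $A[I_{t+1},J_t]$ for every $A$ in the part. So there are at most $2^\ell$ extensions, and Lemma~\ref{lem:vertex} preserves $2^\ell$-separability. Then add the rows of $I_t\setminus I_{t+1}$ in increasing order, using the same argument, to reach $(I_t,J_t)$. At $t=0$ we have the whole of $\widehat A$.
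\end{proof}

\begin{thm}\label{thm:hered}
Let $\cF$ be a family of $L$ graphs on $n$ vertices with $\kappa(\cF)\le\kappa$. Every member can be identified with probability at least $0.99$ by applying Bell sampling to
\[ O\left((\kappa+\log n)\Big(1+\frac{\log\log L}{\log(2+\kappa/\log n)}\Big)\right) \]
copies. This is always $O((\kappa+\log n)\log n)$, and is $O(\kappa)$ if $\kappa\ge n^\gamma$ for a fixed $\gamma>0$.
\end{thm}

\begin{proof}
Set
\[ \ell=\lceil4\kappa+4\log(12n)\rceil,\qquad\rho=\frac{\ell}{2\log(12n)}\ge2,\qquad\tau=\Big\lfloor\frac{\log\log L}{\log\rho}\Big\rfloor+1. \]
We maintain a list of candidates, initially $\cF$, through $\tau$ stages. In each stage, partition the current list using Lemma~\ref{lem:partition}. Make $\ell+\lceil\log(400n\tau)\rceil$ fresh random vector queries to $\widehat A$. Run the decoder of Lemma~\ref{lem:decode} for every part on these same samples, and let the outputs form the new list.

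The decoder for the part containing $A$ fails with probability at most $1/(100\tau)$, so $A$ survives all stages with probability at least $0.99$. Each part contributes at most one candidate, so each stage divides the logarithm of the list size by at least $\rho$. After $\tau$ stages this logarithm is less than 1, and only one candidate remains.

Each stage uses $O(\kappa+\log n)$ copies, and $\log\rho=\Omega(\log(2+\kappa/\log n))$. The last two claims follow from $\log\log L\le2\log n$.
\end{proof}

\subsection{Lower bound}

The matching lower bound is the usual dimension argument (cf.~\cite{fggs}), applied to the best vertex set.

\begin{prop}\label{prop:dim}
If $\cF$ is hereditary, then $Q(\cF)\ge\kappa(\cF)-1$.
\end{prop}

\begin{proof}
Let $W$ attain $\kappa=\kappa(\cF)$. Then $\cF$ contains $2^{\kappa|W|}$ graphs with all their edges inside $W$. For these graphs, $U_A$ is a linear combination of the $2^{|W|}$ projectors that fix the bits in $W$. So the final states of a purified $Q$-query algorithm lie in a fixed space of dimension at most $2^{Q|W|}$. For any measurement, the sum of the probabilities of identifying these states is at most that dimension. Hence $\frac23\,2^{\kappa|W|}\le2^{Q|W|}$.
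\end{proof}

So $Q(\cF)$ and $C(\cF)$ are both $\Theta(\kappa(\cF))$ for hereditary families with $\kappa(\cF)=n^{\Omega(1)}$.

\subsection{Learning specific families}

\begin{cor}
For $1\le m\le\binom n2$, learning a graph with at most $m$ edges takes $\Theta(\sqrt m)$ copies, and $\Theta(\sqrt m)$ parity queries.
\end{cor}

\begin{proof}
As in~\cite{ms}, $O(\log 2m)$ Bell samples find the non-isolated vertices with probability $0.99$, because each sample exposes each nonzero row with probability $1/2$. We can ignore the other coordinates of later samples, and so assume $n\le2m$.

The number of graphs on $w$ vertices with at most $m$ edges is at most $2^{w^2}$, and is at most $(ew^2/m)^m$ when $w^2\ge m$. Since $\log(et^2)\le2t$ for $t\ge1$, we may take $\kappa=2\sqrt m$. Also $\log\log L=O(\log 2m)$, so Theorem~\ref{thm:hered} gives $O(\sqrt m)$ copies. The family contains all graphs on $\lfloor\sqrt{2m}\rfloor$ fixed vertices, so Proposition~\ref{prop:dim} gives the lower bound, which was already noted in~\cite{ms}.
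\end{proof}

The remaining families in Table~\ref{tab} are hereditary too. There are $2^{\Theta(w^{3/2})}$ graphs on $w$ vertices with no 4-cycle~\cite{kw}, so this family has complexity $\Theta(\sqrt n)$ in both models. There are at most $(2w)!$ interval graphs and at most $(w!)^2$ permutation graphs on $w$ vertices, and both families contain all matchings. They therefore have $\kappa=\Theta(\log n)$, and can be learned from $O(\log^2n)$ copies. By counting, a classical learner needs $\Omega(n\log n)$ parity queries for either family.

\section{Outlook}\label{sec:outlook}

For exact learning of graphs, the largest advantage of parity queries over graph states is a factor of $\Theta(\log n)$. The family that attains it has constant query complexity. We have not determined whether $C(\cF)=O(Q(\cF)+\log n)$ always holds; Corollary~\ref{cor:clifford} gives this only for the algorithms it covers. For hereditary families with small $\kappa$, such as interval graphs, a logarithmic gap remains between our upper and lower bounds. Finally, our decoders search through the whole family, and it would be useful to know which families can be learned from this few copies in polynomial time.

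\end{document}
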